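# BLIND EXTRACTION OF TIME-STRUCTURED SOURCES FROM A WHITE GAUSSIAN BACKGROUND: THE EXACT LIMIT FOR SHORT RECORDS AND A POLYNOMIAL-TIME ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we determine how accurately a fixed number of sources can be extracted from $T$ snapshots of $N$ sensors when $T/N$ tends to a constant. The desired sources are independent, jointly stationary and ergodic, and of finite entropy rate. The other components are white and Gaussian. The answer is read from one curve per source: the capacity of a band-limited Gaussian channel minus the mutual information rate of the source. Its global maximizer, which is unique except at countably many ratios, gives the exact limit for equivariant extractors. One extractor attains this limit without knowing the source laws. Once $T/N>1+1/\psi$, where $\psi$ is the second order thin ICA index summed over all lags, a blind polynomial-time algorithm reaches the first positive critical point of the curve, in terms of total squared correlation. For Gaussian sources with spectral densities this algorithm and this threshold are optimal. For one finitely dependent sub-Gaussian source, we prove a low-degree barrier to detection below the same threshold.

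## 1. INTRODUCTION

Blind signal extraction (BSE) seeks a few components of a linear mixture observed by many sensors. Cruces and Cichocki [1] wanted extraction criteria that remain accurate when data are scarce. They brought to BSE the joint use of several time-lagged statistics, familiar from SOBI [2], and ranked the sources by a sum $\psi_\Omega$ of squared lagged cumulants. Their theorems concern exact statistics, so the motivating questions remain. How short can the record be? What accuracy is then possible, and which statistics should be combined to obtain it?

Cramér–Rao bounds [3] address long records with a fixed number of sensors. Work on many sensors has mostly assumed independent snapshots. It includes learning curves obtained by statistical physics [4, 5], minimax rates and computational barriers [6], and linear sample complexity when several environments are observed [7]. To our knowledge, no exact limit is available for the temporally dependent sources that motivate [1].

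We answer these questions for ergodic sources of finite entropy rate in a white Gaussian background, with $T$ proportional to $N$. Theorem 3 gives the exact limit of equivariant extraction. Theorem 2 gives a polynomial-time algorithm that works once $T/N>1+1/\psi$. Neither requires a parametric model, a mixing rate or moments beyond the second. Theorem 1 shows, for one finitely dependent sub-Gaussian source, that polynomial statistics of degree $o(T)$ do not lower this threshold.

## 2. SIGNAL MODEL

The real observations obey
$$x(t)=As(t),\qquad t=1,\dots,T,\tag{1}$$
where $s(t)\in\mathbb R^N$. We make the following assumptions throughout.

**A1** The desired components $s_1,\dots,s_P$ are mutually independent, jointly stationary and ergodic, with zero mean and unit variance.

**A2** Each of them has a finite differential entropy rate.

**A3** The other components are standard white Gaussian processes, independent of each other and of the desired ones.

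**A4** The matrix $A$ is unknown and invertible. The number $P$ is known. It and the desired laws stay fixed while $M=T-N$ satisfies $M/T\to\alpha\in(0,1)$.

Assumption A2 holds as soon as each source contains some independent white Gaussian noise.

Let $S$ be the $T\times P$ record of the desired sources, and put $\Theta=S(S^\top S)^{-1/2}$, with columns $\theta_j$. By the ergodic theorem,
$$E\|S-\sqrt T\,\Theta\|_F^2=o(T).\tag{2}$$
Let $V\subset\mathbb R^T$ be the span of the $N$ sensor records.

An *extractor* is a possibly randomized rule that returns $P$ orthonormal output records in $V$, the columns of a matrix $\hat\Theta$. We require it to be *equivariant*: it depends on the data only through $V$, so its performance does not depend on $A$. Exact maximization of the contrast of [1] after sample whitening is of this kind. Accuracy is measured by the correlation matrix
$$R=\hat\Theta^\top\Theta .$$

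Given $S$, the space $V^\perp$ is a uniformly distributed $M$-dimensional subspace of $\Theta^\perp$. Write a uniform orthonormal basis of $V^\perp$ as an $M\times T$ matrix. Multiply it on the left by the square root of an independent Wishart matrix with $T-P$ degrees of freedom. The rows of the result, which we call *null vectors*, satisfy
$$b_1,\dots,b_M\mid S\quad\text{i.i.d.}\quad\mathcal N(0,I-\Theta\Theta^\top).\tag{3}$$
They are computable from the data and they determine $V$. The space $V_k=\{b_1,\dots,b_k\}^\perp$ is distributed as the observation space of $T-k$ sensors.

## 3. EXTRACTION OF A SINGLE SOURCE

Take the index of [1] with second order statistics, unit weights and every nonzero lag:
$$\psi=\sum_{\tau\ne0}\big|\mathrm{Cum}(s(t),s(t-\tau))\big|^2\in[0,\infty].$$
The condition $\alpha(1+\psi)>1$ says that the limit of $T/N$ exceeds $1+1/\psi$.

### 3.1. The extraction curve

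Suppose the source is sent through the channel $\sqrt\omega\,s(t)+w(t)$, with $w$ standard white Gaussian noise. Let $\mathcal I(\omega)$ be the mutual information rate. Let $\mathcal E(\omega)$ be the least mean square error of $s(0)$ given the two-sided output. Then $\mathcal I(\omega)=\frac12\int_0^\omega\mathcal E$ by [8]. We define
$$\Phi(\omega)=\frac\alpha2\log\Big(1+\frac\omega\alpha\Big)-\mathcal I(\omega),\qquad\omega\ge0.\tag{4}$$
The first term is the capacity of this channel when only a fraction $\alpha$ of the band may be used.

The difference $\frac12\log(1+\omega)-\mathcal I(\omega)$ is the divergence rate of the output from white Gaussian noise of the same power. It is bounded, by A2 and data processing. Hence $\Phi(\omega)\to-\infty$ and $\Phi$ has a global maximizer $\omega^*$. For $\omega>0$ the difference is positive unless $s$ is white and Gaussian. Every other source therefore has $\omega^*>0$ when $\alpha$ is close to one.

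If $\alpha(1+\psi)>1$, we define the first positive critical point by
$$\omega^\circ=\inf\Big\{\omega>0:\ \mathcal E(\omega)\ge\frac\alpha{\alpha+\omega}\Big\}.$$
Otherwise we set $\omega^\circ=0$. Linear estimation from finitely many lags gives
$$\liminf_{\omega\downarrow0}\frac{1-\mathcal E(\omega)}\omega\ge1+\psi,\tag{5}$$
so $\omega^\circ>0$ in the first case. The squared correlations associated with these two points are
$$\rho^*=\frac{\omega^*}{\alpha+\omega^*},\qquad\rho^\circ=\frac{\omega^\circ}{\alpha+\omega^\circ}.$$
Section 4 shows that $\rho^*$ is the best possible value, when $\omega^*$ is unique, and that $\rho^\circ$ is reached in polynomial time.

### 3.2. Below the threshold

One may hope to lower the threshold by combining cumulants of different orders, an extension suggested in [1]. The next theorem, proved in appendix A, is an obstacle to this. It covers every polynomial of degree $o(T)$ in the whitened data, and so every combination of lagged sample cumulants of that degree.

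**Theorem 1.** *Under A1–A4, let $P=1$ and let the source be $m$-dependent for some $m$, with a sub-Gaussian marginal. Let $Z$ be the whitened record in a random orientation, that is, a uniform orthonormal basis of $V$. Let $Z_0$ be its counterpart when all $N$ components are white and Gaussian. If $\alpha(1+\psi)<1$ and $d_T=o(T)$, there is a constant $C$ such that*
$$|E\,p(Z)|^2\le C\,E\,p(Z_0)^2$$
*for all large $T$ and all polynomials $p$ of degree at most $d_T$.*

Thus the source shifts the mean of any such statistic by only a bounded number of its null standard deviations. This is the usual low-degree evidence of hardness [9]. It is not a lower bound for all polynomial-time algorithms.

## 4. EXTRACTION OF SEVERAL SOURCES

A subscript $j$ now marks the quantities of section 3 for the source $s_j$.

### 4.1. Extraction in polynomial time

By (3), a null vector $b$ that was not used to compute $\hat\Theta$ satisfies
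$$E\big[I-\hat\Theta^\top bb^\top\hat\Theta\mid S,\hat\Theta\big]=RR^\top.\tag{6}$$
The accuracy of a candidate can therefore be measured blindly, and tuning parameters can be chosen by validation.

Table 1 uses this principle. Its starting point is an eigenproblem for a weighted sum of lagged covariances. A refreshing step then removes the dependence between the starting error and the data to be reused. The final iterations exploit the non-Gaussian structure through *window functions*. These apply one bounded, continuous, piecewise linear function with finitely many rational coefficients to each cyclic window of a fixed length.

**Table 1.** Summary of the algorithm.

1. Compute the null vectors and reserve the last $n=\lceil\sqrt T\rceil$.

2. Enumerate all finite lists of rational parameters, allowing repetitions, so that the $i$th list has size $O(i)$. For each of the first $\lceil\log T\rceil$ lists, run (a)–(d) $P$ times with separate parameters. Each $w$ is a fresh standard Gaussian vector.

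   (a) Split the unreserved null vectors, in a given proportion, into the rows of two matrices $B$ and $B'$.

   (b) Form the circulant matrix with symbol $\sum_{\tau\in\Omega}\mathrm w_\tau\cos2\pi\tau\nu$, for a finite lag set $\Omega$. Compute the $P$ lowest eigenvectors of its compression to $\ker B$. Let $y^0/\sqrt T$ be a linear combination of them.

   (c) Put $r^0=y^0+\frac aTB'^\top B'y^0+a'w$.

   (d) For $l=1,\dots,L$, with window functions $\eta_l$, put
   $$y^l=\eta_l(r^{l-1})+\zeta_lw,\qquad r^l=a_ly^l+\frac1T\sum_{i=1}^la_{li}B^\top By^i.$$

   Orthonormalize the $P$ vectors $y^L$ to obtain a candidate $\hat\Theta$.

3. Average $I-\hat\Theta^\top bb^\top\hat\Theta$ over the reserved vectors. Keep the candidate for which this matrix has the largest trace.

4. Rotate its columns to make that matrix diagonal, in decreasing order. Project them onto $V$ and orthonormalize by a thin QR factorization.

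Rank-deficient bases are completed arbitrarily, within $V$ in step 4. The algorithm uses polynomially many arithmetic operations, Gaussian draws and symmetric eigendecompositions. The next theorem is proved in appendix B.

**Theorem 2.** *Under A1–A4, the algorithm of table 1, which does not depend on the source laws, satisfies*
$$\|R\|_F^2\ge\sum_{j=1}^P\rho_j^\circ-o_P(1).$$
*The $j$th term is positive whenever $\alpha(1+\psi_j)>1$.*

### 4.2. The exact limit

The next theorem is proved in appendix C.

**Theorem 3.** *Under A1–A4, suppose that each $\Phi_j$ has a unique maximizer, which holds for all but countably many $\alpha$. Put $Q^*=\mathrm{diag}(\rho_1^*,\dots,\rho_P^*)$.*

*(a) Every equivariant extractor, even one designed for the true source laws, satisfies $R^\top R\preceq Q^*+o_P(1)I$.*

*(b) There is one extractor, independent of the source laws and of unrestricted complexity, for which $R^\top R\to Q^*$ in probability. If $\rho_1^*>\dots>\rho_P^*$, it returns the individual sources in order: $R_{ij}^2\to\rho_j^*\delta_{ij}$ in probability.*

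*(c) If $\rho_j^\circ=\rho_j^*$ for every $j$, the algorithm of table 1 has the same limits as in (b).*

The limit for each source is the one it would have alone. Simultaneous extraction of a fixed number of sources brings neither a gain nor a loss.

## 5. EXAMPLES

A Gaussian source with spectral density $f$ has $\mathcal E(\omega)=\int_0^1f/(1+\omega f)\,d\nu$. The function $1/\mathcal E$ is a harmonic mean of affine functions, so it is concave. Hence $(1/\mathcal E(\omega)-1)/\omega$ decreases from $\int f^2=1+\psi$ to $1$. By analyticity it decreases strictly unless $f\equiv1$. Since $\Phi$ increases exactly where this ratio exceeds $1/\alpha$, the maximizer is unique and equals $\omega^\circ$. A non-Gaussian source with the same spectrum has no larger $\mathcal E$, and hence no smaller $\omega^\circ$. This proves the following.

**Corollary.** *Under A1–A4, let the desired sources be Gaussian with spectral densities. Then the algorithm of table 1 is asymptotically optimal among equivariant extractors for every $\alpha$. A nonvanishing correlation with $s_j$ is attainable if and only if*
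$$\lim T/N>1+1/\psi_j .$$
*Among sources with given spectral densities, the Gaussian ones are the least favourable.*

For a Gaussian first order autoregression with pole $a$, one finds $1+\psi=(1+a^2)/(1-a^2)$ and $\mathcal E^{-2}=\omega^2+2(1+\psi)\omega+1$. The best output signal to interference ratio is then
$$\frac{\rho^*}{1-\rho^*}=\frac{2\,[\alpha(1+\psi)-1]_+}{1-\alpha^2}.$$
The third filter in the experiment of [1] has $a=0.7$. For this spectrum the threshold is $1.52$ snapshots per sensor. The limits at $T/N=2$, $5$ and $25$ are $0.9$, $8.7$ and $16.6$ dB.

At the other extreme, an i.i.d. uniform source has $\psi=0$. Theorem 3 extracts it from $O(N)$ snapshots, while theorem 1 applies at every fixed ratio $T/N$.

## 6. DISCUSSION

The results have the following links with earlier approaches.

- In [1], second order statistics are preferred for short records on practical grounds. Theorems 1 and 2 make this precise in our model. Second order statistics decide whether the algorithm can start, and the other statistics can improve its accuracy afterwards. We do not claim that the original thin ICA iterations reach the threshold.

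- For independent snapshots, [4] gives replica predictions for learning one direction, and [10] proves formulas of the same type for generalized linear models with product priors. Model (3) is a negatively spiked Wishart model. Detection in it was studied in [11] and, for polynomials in the vectors $b_k$, in [9]. The last step of appendix A follows [9].

- Step 2(d) is a form of approximate message passing. Its analysis uses the conditioning technique of Bolthausen [12] and Bayati and Montanari [13]. Universal denoisers were proposed for compressed sensing in [14], and validation by unused measurements in [15]. Optimized spectral starts appear in [16].

- The proof of theorem 3 adds one observation at a time, as in [17], and is inspired by the Hamilton–Jacobi approach [18]. Its upper bound is a pathwise comparison that needs no product structure of the source. The decoupling of the sources adapts the entropy power argument of [19]. A related reduction for spiked Wigner matrices is in [20].

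The restrictions matter. The background is white and Gaussian, $P$ is fixed, and prior knowledge of $A$ is excluded. The enumeration in table 1 establishes polynomial complexity but is not a practical tuning method. When $\rho^\circ<\rho^*$, we do not know whether polynomial time can do better than $\rho^\circ$.

## 7. CONCLUSIONS

For a few independent ergodic sources in a white Gaussian background, the curve (4) determines the limit of equivariant extraction from short records. Ignorance of the source laws costs nothing asymptotically. The second order index of thin ICA gives the record length $N(1+1/\psi)$ beyond which a blind polynomial-time algorithm succeeds. For Gaussian sources no equivariant method succeeds at a smaller ratio $T/N$.

## A. PROOF OF THEOREM 1

Let $P_k$ be the Gegenbauer polynomial of the unit sphere of $\mathbb R^T$, with $P_k(1)=1$. Let $\mathcal Z_k$ be the reproducing kernel of the harmonics of degree $k$. Let $\chi=\theta^\top\theta'$ for two independent copies of the normalized source. Then $E\mathcal Z_k(\chi)\ge0$ is the squared norm of the $k$th harmonic component of the law of $\theta$.

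The operator $\mathcal Tp(\theta)=E[p(Z)\mid\theta]$ maps $L^2(Z_0)$ to $L^2$ of the sphere and commutes with rotations. Harmonics of degree $k$ do not occur in lower tensor powers of $\mathbb R^T$, so $\mathcal Tp$ has degree at most $d_T$.

The operator $\mathcal T\mathcal T^*$ replaces $\theta$ by a uniform unit vector of $V$. Its eigenvalue in degree $k$ is therefore $EP_k(u)$, where $u$ is a coordinate of a uniform unit vector in $\mathbb R^N$. This vanishes for odd $k$. For $k=2d$, use
$$P_{2d}(u)={}_2F_1\big(-d,\ d+\tfrac T2-1;\ \tfrac{T-1}2;\ 1-u^2\big),\qquad1-u^2\sim\mathrm{Beta}\big(\tfrac{N-1}2,\tfrac12\big).$$
The Pfaff–Saalschütz sum gives the eigenvalue, in rising factorials,
$$\lambda_d=\frac{(1/2)_d\,(M/2)_d}{((T-1)/2)_d\,(N/2)_d}.$$
By the Cauchy–Schwarz inequality,
$$|Ep(Z)|^2\le Ep(Z_0)^2\sum_{2d\le d_T}\lambda_d\,E\mathcal Z_{2d}(\chi).\tag{7}$$

Choose $\alpha<a<a'<1/(1+\psi)$, and let $n_0=C_0(d_T+1)$ with $C_0$ a large integer. Expand
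$$\mathcal K(\chi)=\sum_{n\le n_0}\frac{(a'T\chi^2/2)^n}{n!}=\sum_d\lambda_d'\mathcal Z_{2d}(\chi).$$
By Rodrigues' formula, the coefficient of $\mathcal Z_{2d}$ in $\chi^{2n}$ is $n!\,(1/2)_n/[(n-d)!\,(T/2)_{n+d}]$. Thus all $\lambda'_d$ are nonnegative. Since $n_0=o(T)$, for large $T$ and $2d\le d_T$ we have
$$\lambda'_d\ge(1/2)_d\Big(\frac{2a}T\Big)^d\sum_{l\le n_0-d}\frac{(d+1/2)_l}{l!}a^l\ \ge\ \frac{(1/2)_d}2\Big(\frac{2a}{T(1-a)}\Big)^d\ \ge\ \frac{\lambda_d}2 .$$
The middle step is Markov's inequality for a negative binomial law. Hence the sum in (7) is at most $2E\mathcal K(\chi)$.

The products $s(t)s'(t)$ are centered, $m$-dependent and subexponential. A sum of $\ell$ consecutive products has variance at most $\ell(1+\psi)$. Split time into blocks of a large fixed length separated by gaps of length $m$. Apply Bernstein's inequality separately to the blocks, the gaps, and the norms of $s$ and $s'$. For any $v>1+\psi$ this yields $\delta,C>0$ such that
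$$\Pr(|\chi|>r)\le Ce^{-Tr^2/(2v)},\qquad0\le r\le\delta .$$
Take $v<1/a'$. On $|\chi|\le\delta$ we use $\mathcal K\le e^{a'T\chi^2/2}$, which gives a bounded contribution. The complementary event is exponentially unlikely, and on it $\mathcal K\le(eT/n_0)^{n_0}=e^{o(T)}$. So $E\mathcal K(\chi)$ is bounded. ∎

## B. PROOF OF THEOREM 2

By (6), each matrix in step 3 estimates $RR^\top$ with mean square error $O(1/n)$. The largest error over all candidates therefore tends to zero. Projecting a subspace onto $V$ cannot decrease the energy it captures from any $\theta_j$, since $\theta_j\in V$.

It thus suffices to fix $j$ with $\alpha(1+\psi_j)>1$, fix $0<\bar\omega<\omega_j^\circ$, and prove the following. *There is a finite set of parameters for (a)–(d) such that, with probability tending to one, some member gives $y^L$ a squared correlation at least $\bar\omega/(\alpha+\bar\omega)$ with $\theta_j$.*

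The function $\mathcal E_j$ is the infimum of the errors of window functions, so it is upper semicontinuous. Using (5) near zero and compactness elsewhere, we can choose the split so that $B$ has $k$ rows, $k/T\to\beta<\alpha$, and
$$\beta(1+\psi_j)>1,\qquad\mathcal E_j(\omega)<\frac\beta{\beta+\omega}\quad\text{on }(0,\bar\omega].\tag{8}$$
All estimates below hold with probability tending to one.

### B.1. The start

Let $F_j$ be the spectral measure of $s_j$, and let $\phi\ge0$ be a Fejér mean of it. Put $\psi'=\int\phi\,dF_j-1$. The Fejér weights lie in $[0,1]$, so $\int\phi^2-1\le\psi'$. Also $\psi'$ increases to $\psi_j$ with the order of the mean. Choose the order so that $t=(1-\beta)/(\beta\psi')<1$, and set $g=\beta(1-t+t\phi)$. Then
$$g>0,\qquad\int g=\beta,\qquad\int g\,dF_j=1,\qquad\int g^2\le\beta^2+t\beta(1-\beta)<\beta .$$

Put $K=1/g-1$, and identify symbols with their circulant matrices. The convex function $h(\delta)=\int(1+\delta K)^{-1}$ has $h(1)=\beta$ and $h'(1)=\int g^2-\beta<0$. Hence there is $\delta_0>1$ such that $1+\delta_0K>0$ and $h$ is strictly decreasing on $[0,\delta_0]$.

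We may represent $\ker B$ as the span of $\Theta$ and an independent standard Gaussian matrix $G$ with $T-k-P$ columns.

We use Gordon's escape theorem [21]: if a closed subset of the unit sphere has Gaussian width at most $\sqrt m-c\sqrt T$, a uniform subspace of codimension $m$ misses it except with probability exponentially small in $T$. A unit vector $x$ with $x^\top Kx\le c$ satisfies
$$(w^\top x)^2\le(1+\delta_0c)\,w^\top(I+\delta_0K)^{-1}w .$$
Since $h(\delta_0)<\beta$, the theorem applies for a small $c>0$ and gives
$$x^\top Kx\ge c\|x\|^2\quad\text{on the span of }G.\tag{9}$$
Hence $\Gamma=G^\top KG\succeq c'TI$, and $\Pi=G\Gamma^{-1}G^\top K$ has bounded norm.

Work in a real eigenbasis of $K$, with eigenvalues $K_i$, and let $z_i$ be the rows of $G$. The same argument gives $\Gamma_i=\Gamma-K_iz_iz_i^\top\succeq c'TI$ for all $i$. Put $\delta=\operatorname{tr}\Gamma^{-1}$, so that $\operatorname{tr}\Gamma_i^{-1}=\delta+O(1/T)$. The Sherman–Morrison formula gives
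$$(1-\Pi_{ii})(1+K_iz_i^\top\Gamma_i^{-1}z_i)=1,\qquad\Pi_{il}=(1-\Pi_{ii})K_l\,z_i^\top\Gamma_i^{-1}z_l\quad(l\neq i).$$
As $z_i$ is independent of $(\Gamma_i,z_l)$, Gaussian concentration yields, uniformly in $i\ne l$,
$$1-\Pi_{ii}=(1+\delta K_i)^{-1}+o(1),\qquad\Pi_{il}=o(1).$$
The trace of $\Pi$ is the number of columns of $G$. Thus $h(\delta)=\beta+o(1)$, provided $\delta\le\delta_0$.

To verify this proviso, add the columns of $G$ one at a time. The same estimates hold uniformly at every stage. By interlacing, $\delta$ starts at zero and moves in steps $O(1/T)$. While $\delta\le\delta_0$ we have $h(\delta)\ge\beta-o(1)$, so $\delta$ cannot cross $\delta_0$. Consequently its final value tends to $1$.

Changing the signs of the rows of $G$ preserves its law. For unit vectors $u,v$ independent of $G$, the off-diagonal part of $u^\top\Pi v$ has second moment at most $2\max_{i\ne l}\Pi_{il}^2$ over these signs. Therefore
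$$u^\top(I-\Pi)v=u^\top gv+o(1).$$

Now take $x=(I-\Pi)\theta_j\in\ker B$. It has bounded norm and $G^\top Kx=0$. By A1 and the ergodic theorem, $\Theta^\top g\theta_j\to e_j$, the $j$th coordinate vector. Since $Kg=I-g$, we get
$$\Theta^\top x\to e_j,\qquad\Theta^\top Kx\to0 .$$
The angle between the spans of $\Theta$ and $G$ is bounded below, so the projection of $Kx$ onto $\ker B$ tends to zero.

Approximate $K$ within a small $\epsilon$ by a rational cosine polynomial. By (9), its compression to $\ker B$ has at most $P$ eigenvalues below $c/2$. So $x$ lies within $O(\epsilon)$ of the span of the $P$ lowest eigenvectors. From a finite set of coefficients we can thus choose, as a function of $(S,B)$, a vector $y^0$ with
$$\|y^0\|\le C\sqrt T,\qquad\Theta^\top y^0/\sqrt T=e_j+O(\epsilon).$$
The constants do not depend on $\epsilon$.

### B.2. Refreshing

We use an elementary conditioning fact. Let a matrix $B$ have $k$ independent rows, standard Gaussian on the orthogonal complement of a subspace $\mathcal V$ of bounded dimension. Let $u\perp\mathcal V$ be a fixed unit vector, and put $z=Bu/\|Bu\|$. Then
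$$B^\top z=\sqrt k\,u+w+O_P(1),\tag{10}$$
where $w$ is standard Gaussian in $\mathbb R^T$ and the error is measured in norm. In an orthonormal basis of $z^\perp$, the remaining $k-1$ rows are independent standard Gaussians on $(\mathcal V+\mathbb Ru)^\perp$, independent of $(Bu,w)$. Both statements follow from the independence of $Bu$ and $B(I-uu^\top)$.

Apply this to $B'$, which has $k'$ rows, in the direction of $y_\perp=(I-\Theta\Theta^\top)y^0$. We obtain
$$y^0-\frac1{k'}B'^\top B'y^0=\Theta\Theta^\top y^0-\frac{\|y_\perp\|}{\sqrt{k'}}\,w+O_P(1).$$
The noise variance is at most a constant $1/\omega_0$, which does not depend on $\epsilon$. The term $a'w$ of step (c) can raise it to this value. Hence, for suitable $a,a'$ in a finite set, $r^0$ is within $O(\epsilon\sqrt T)$ of
$$\bar r^0=s_j+\omega_0^{-1/2}\bar w,$$
where $\bar w$ is standard Gaussian and *independent of $(S,B)$*.

### B.3. The iterations

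We first analyze an ideal run, which starts at $\bar r^0$ and may use coefficients depending on $S$ and on the past.

Let $u^1,u^2,\dots$ be the Gram–Schmidt vectors of $y^1,y^2,\dots$ after projection onto $\Theta^\perp$. Let $z^1,z^2,\dots$ be those of $By^1,By^2,\dots$. Define
$$r^l=\frac1{m_l}\Big(y^l-\sum_{i\le l}\frac{(u^i)^\top y^l}{\sqrt k}\,B^\top z^i\Big),\tag{11}$$
with constants $m_l$ specified below. At each stage the new direction is independent of the rows of $B$ that remain. Repeated use of (10) gives $B^\top z^i=\sqrt k\,u^i+w^i+O_P(1)$, where $S,\bar w,w^1,w^2,\dots$ are independent.

We claim that
$$r^l=s_j+\omega_l^{-1/2}Wv_l+o_P(\sqrt T),$$
where $W=[\bar w,w^1,\dots]$, $v_l$ is a random unit vector and $\omega_l$ is deterministic. Suppose this holds at $l-1$. The process $(s_1(t),\dots,s_P(t),W(t))$ is ergodic. Since $\eta_l$ is Lipschitz, the ergodic theorem holds uniformly over unit vectors $v$. Its limits do not depend on $v$, so
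$$S^\top y^l/T\to m_le_j,\qquad\|y^l\|^2/T\to p_l .$$
Here $m_l=E[s_j(0)\eta_l]$ and $p_l=E\eta_l^2+\zeta_l^2$, with $\eta_l$ evaluated on $s_j+\omega_{l-1}^{-1/2}w$. The other correlations vanish by A1. Substitution in (11) proves the claim, with
$$\omega_l=\beta m_l^2/(p_l-m_l^2).$$

Take $\eta_l$ close to the conditional mean and $\zeta_l>0$ small. Then $m_l$ and $p_l$ are arbitrarily close to $1-\mathcal E_j(\omega_{l-1})$. By (8) and upper semicontinuity, $\omega_l$ can be made to increase by a fixed amount at each step until it exceeds $\bar\omega$. One more window function gives a squared correlation greater than $\bar\omega/(\alpha+\bar\omega)$.

Because $\zeta_l>0$, each $y^l$ has a new component of order $\sqrt T$, and each $By^l$ has one of order $T$. So (11) has the form of step (d) with bounded coefficients. Also $\|B\|=O(\sqrt T)$. The normalized output of these finitely many steps is therefore Lipschitz in $r^0/\sqrt T$ and in the coefficients, with a constant independent of $\epsilon$. Rounding the coefficients to a fine finite rational grid and taking $\epsilon$ small completes the proof. ∎

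## C. PROOF OF THEOREM 3

Write $\gamma$ for a standard Gaussian law and $\mathrm{KL}$ for relative entropy. For a symmetric matrix $Q\prec I$ of any size, put
$$\xi(Q)=\tfrac12\operatorname{tr}\big(-Q-\log(I-Q)\big).$$
The scalar function $\xi(x)-x^2/4$ is increasing and convex on $[0,1)$.

We use two identities for Gaussian channels [8, 22]. The gradient of mutual information with respect to the signal to noise matrix is half the error covariance. The derivative of the total mean square error with respect to a scalar signal to noise ratio is $-E\|\Sigma\|_F^2$, where $\Sigma$ is the posterior covariance.

### C.1. Decoupling

For a $P\times P$ matrix $H\succeq0$, let $\mathcal I(H)$ be the mutual information rate between $S$ and $SH^{1/2}+W$, with $W$ standard Gaussian. Put
$$F(\alpha)=\sup_{H\succeq0}\Big\{\frac\alpha2\log\det(I+H/\alpha)-\mathcal I(H)\Big\}.$$
Integrate the gradient of mutual information along the path $\min(H,t)$, $t\ge0$, defined by functional calculus. The error covariance at $\min(H,t)$ dominates the one at $tI$, which is diagonal by A1. Thus $\mathcal I(H)\ge\sum_j[\mathcal I_j(H)]_{jj}$, and the expression in braces is at most $\sum_j[\Phi_j(H)]_{jj}$. It follows that
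$$F(\alpha)=\sum_j\max\Phi_j,$$
and the supremum is attained at $H^*=\mathrm{diag}(\omega_j^*)$.

Each $\mathcal I_j$ is concave. Substituting $\omega=\alpha x$ shows that $\max\Phi_j$ is convex in $\alpha$. At any maximizer, $\partial_\alpha\Phi_j=\xi(\rho_j^*)$ is a subgradient. The maximizer is therefore unique outside a countable set of $\alpha$. When all maximizers are unique, Danskin's theorem gives
$$F'(\alpha)=\xi(Q^*).\tag{12}$$

### C.2. Smooth approximations of the source law

Let $\mu$ be the law of $\Theta$, and let $\sigma$ be the uniform law on orthonormal $P$-frames. Take a bounded, continuous, rational piecewise linear function $\varphi$ of $\ell$ consecutive rows. Let $\Psi$ be its sum over disjoint blocks of rows, and define
$$d\nu_\varphi(\Xi)\propto e^{\Psi(\sqrt T\,\Xi)}\,d\sigma(\Xi).$$
We claim that, for every $\epsilon>0$, some $\varphi$ in this countable family satisfies
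$$\mathrm{KL}(\mu\|\nu_\varphi)\le\epsilon T\quad\text{for large }T.\tag{13}$$

Let $J=\sup_T\mathrm{KL}(S\|\gamma)/T$, which is finite by A2. Data processing gives $\mathrm{KL}(\mu\|\sigma)\le TJ$. The function $\Psi$ is $O(\sqrt T)$-Lipschitz, so (2) gives $E\Psi(\sqrt T\Theta)=(T/\ell)E\varphi+o(T)$.

For a Gaussian matrix, the orthonormal factor is independent of the Gram matrix, and the latter concentrates. The logarithm of the normalizing constant of $\nu_\varphi$ is therefore at most $(T/\ell)\log E_\gamma e^\varphi+o(T)$. Altogether,
$$\mathrm{KL}(\mu\|\nu_\varphi)/T\le J-\big(E\varphi-\log E_\gamma e^\varphi\big)/\ell+o(1).$$
The Donsker–Varadhan formula makes the right side arbitrarily small, which proves (13).

### C.3. The divergence of the null vectors

For $0<\kappa\le1$, consider observations that are conditionally independent given $\Theta$:
$$b_i\sim\mathcal N(0,I-\kappa\Theta\Theta^\top),\qquad Y_H=\sqrt T\,\Theta H^{1/2}+W .$$
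Let $D_\kappa(k,H)$ be the divergence of $(b_1,\dots,b_k,Y_H)$ from $\gamma$, and write $D=D_1$. Brackets $\langle\cdot\rangle$ denote averages over independent posterior samples $\Xi,\Xi'$. Put $\bar\Theta=\langle\Xi\rangle$ and $Q=\bar\Theta^\top\bar\Theta$. Then $\nabla_HD_\kappa=\frac T2EQ$.

**Lemma.** *If $M/T\to\alpha\in(0,1)$, then $D(M,0)/T\to F(\alpha)$.*

The proof uses the Legendre transform
$$\pi_t(H)=\max_{Q\prec I/\kappa}\Big\{\tfrac12\operatorname{tr}HQ-t\,\xi(\kappa Q)\Big\}=\frac{\operatorname{tr}H}{2\kappa}-\frac t2\log\det\Big(I+\frac H{\kappa t}\Big).\tag{14}$$
Its maximizer is $q_t(H)=2\nabla\pi_t(H)\succeq0$.

*Step 1: no null vectors.* Let $\mathcal L_k(H)$ be the density of the observations relative to $\gamma$. Barron's theorem [23] states that the normalized log-density of a stationary ergodic process, relative to an i.i.d. dominating law, converges almost surely to the divergence rate. For $SH^{1/2}+W$ this rate is $\frac12\operatorname{tr}H-\mathcal I(H)$.

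To replace $S$ by $\sqrt T\Theta$, write both densities as integrals over the source law. By (2), there is a set of records, of probability tending to one, on which the two signals differ by $o(\sqrt T)$. Restriction to this set multiplies each integral by a posterior probability that tends to one. On the set, the exponents differ by $o_P(T)$. Finally $|\log\mathcal L_0|\le C(T+\sqrt T\|W\|_F)$. Hence
$$T^{-1}\log\mathcal L_0(H)\to\tfrac12\operatorname{tr}H-\mathcal I(H)\quad\text{in }L^1.\tag{15}$$

*Step 2: lower bound.* Take $\kappa=1$. The divergences are finite by (13) and (21) below. The predictive law of $b_{k+1}$ has covariance $I-\langle\Xi\Xi^\top\rangle$. For a given covariance, the Gaussian law has the least divergence from $\gamma$. Thus
$$\Delta_k(H):=D(k+1,H)-D(k,H)\ge E\xi(\langle\Xi\Xi^\top\rangle)\ge E\xi(Q).\tag{16}$$

Fix $H_0,H\succeq0$, and put $g_k(u)=D(k,H_0+uH/(\alpha T))$. By (14) and (16),
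$$g_{k+1}\ge g_k+g_k'-\pi_1(H/\alpha),\qquad0\le g_k'\le C .$$
Let $\bar g_k$ be the forward moving average of $g_k$ over length $\sqrt T$. It differs from $g_k$ by $O(\sqrt T)$ and has second derivative $O(T^{-1/2})$. Therefore
$$\bar g_{k+1}(u)\ge\bar g_k(u+1)-\pi_1(H/\alpha)-O(T^{-1/2}).$$
Iterating and using (15), we obtain
$$\liminf D(M,H_0)/T\ge\tfrac12\operatorname{tr}(H_0+H)-\mathcal I(H_0+H)-\pi_\alpha(H).\tag{17}$$
With $H_0=0$ this is the required lower bound.

*Step 3: regularity for $\kappa<1$.* Fix $\kappa<1$ and $0<\eta<1-\alpha$. Constants in steps 3–5 may depend on both. For a $T\times P$ contraction $\Xi$, let $\ell_\Xi$ be the density of $\mathcal N(0,I-\kappa\Xi\Xi^\top)$ relative to $\gamma$:
$$\log\ell_\Xi(b)=-\tfrac12\log\det(I-\kappa\Xi^\top\Xi)-\tfrac\kappa2\,b^\top\Xi(I-\kappa\Xi^\top\Xi)^{-1}\Xi^\top b .\tag{18}$$
This lies between $-C\|\Xi^\top b\|^2$ and $C$. The functions $f_k(H)=T^{-1}E[\log\mathcal L_k(H)\mid\Theta]$ have three properties.

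(i) For bounded $H$, $E|T^{-1}\log\mathcal L_k-f_k|^2=O(1/T)$. This is the Gaussian Poincaré inequality given $\Theta$. Indeed, the gradient of $\log\mathcal L_k$ has norm $O(\|B\|+\sqrt T)$, where $B$ has rows $b_1,\dots,b_k$.

(ii) $|f_{k+1}-f_k|\le C/T$. This follows from $\mathcal L_{k+1}/\mathcal L_k=\langle\ell_\Xi(b_{k+1})\rangle$ and Jensen's inequality.

(iii) $f_k$ is uniformly Lipschitz, and $f_k(H)\le f_k(0)+\frac12\operatorname{tr}H$. Indeed, Gaussian integration by parts gives its derivative in a direction $H'$ as $E[\operatorname{tr}H'(\Theta^\top\bar\Theta-Q/2)\mid\Theta]$.

Put $t_k=\eta+(M-k)/T$. By (iii) and (14), all the functions $f_k-\pi_{t_k}$ attain their maxima in one deterministic compact set. For a small $\delta>0$, take a finite $\delta^2$-net of that set and translate it by $hI$, with $0\le h\le\delta^2$. Call the result $\mathcal H$.

Let $\Sigma$ be the posterior covariance of the entries of $\Theta$. We have $\partial_hE\operatorname{tr}Q=T\,E\|\Sigma\|_F^2$ and $\operatorname{tr}Q\le P$. So $h$ can be chosen such that $E\|\Sigma\|_F^2$, summed over $\mathcal H$ and averaged over $k<M$, tends to zero.

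We call a quantity *negligible* if its mean absolute value tends to zero in this sense. The differences $\Xi^\top\Xi'-Q$, $\Xi^\top\bar\Theta-Q$ and $\Theta^\top\bar\Theta-Q$ are negligible, because their posterior mean squares are $O(\|\Sigma\|)$.

*Step 4: two estimates on $\mathcal H$.* A Gaussian integral gives
$$\int\ell_\Xi\ell_{\Xi'}\,d\gamma=\det\big(I-\kappa^2\,\Xi^\top\Xi'\,\Xi'^\top\Xi\big)^{-1/2}.$$
Expanding the square shows that $\|\langle\ell_\Xi\rangle-\ell_{\bar\Theta}\|_{L^2(\gamma)}$ is negligible.

Let $u=(\log\langle\ell_\Xi\rangle-\log\ell_{\bar\Theta})_+$, evaluated at $b_{k+1}$. Since $\langle\ell_\Xi\rangle$ is the predictive density,
$$E(1-e^{-u})=E\int(\langle\ell_\Xi\rangle-\ell_{\bar\Theta})_+\,d\gamma .$$
Also $Eu^2\le C$, so $u$ is negligible. By (18), the mean of $\log\ell_{\bar\Theta}(b_{k+1})$ given $\Theta$ and the earlier observations is $\xi(\kappa Q)+O(\|\Theta^\top\bar\Theta-Q\|)$. Hence
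$$T(f_{k+1}-f_k)(H)\le E[\xi(\kappa Q)\mid\Theta]+\text{negligible}.\tag{19}$$

Next fix a unit vector $v\in\mathbb R^P$ and add the observation $y=\sqrt{T\delta}\,\Theta v+w$. This is equivalent to replacing $H$ by $H+\delta vv^\top$. The likelihood ratio is multiplied by the predictive density $p(y)$ relative to $\gamma$.

Let $p'$ be the density of $\mathcal N(\sqrt{T\delta}\,\bar\Theta v,I)$ relative to $\gamma$. Since $E[p'/p]=1$, we have $E(\log p'-\log p)_+\le1$. Moreover, $T^{-1}\log p'(y)-\frac\delta2v^\top Qv$ is negligible. Together with (i), this gives
$$\tfrac\delta2\,v^\top Qv\le f_k(H+\delta vv^\top)-f_k(H)+\text{negligible}.\tag{20}$$

*Step 5: comparison.* Let $\Lambda_k=\max_{\mathcal H}(f_k-\pi_{t_k})$, and let $H$ attain $\Lambda_{k+1}$. This point depends only on $\Theta$. The errors in (19) and (20) at $H$ are bounded by their sums over $\mathcal H$.

By (ii) and (iii), for large $T$ the point $H$ maximizes $f_k-\pi_{t_k}$ over all positive semidefinite matrices up to an error $C\delta^2$. With $q=q_{t_k}(H)$, it follows that
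$$f_k(H+\delta vv^\top)-f_k(H)\le\tfrac\delta2v^\top qv+C\delta^2 .$$
Applying (20) on a finite $\delta$-net of vectors $v$ gives $Q\preceq q+(C\delta+\text{negligible})I$.

On the other hand, (14) gives $\pi_{t_{k+1}}(H)\ge\pi_{t_k}(H)+\xi(\kappa q)/T$. The scalar function $\xi$ is increasing, and it is Lipschitz on $[0,\kappa]$. So (19) yields
$$T(\Lambda_{k+1}-\Lambda_k)\le C\delta+\text{negligible}.$$
Sum over $k$. We have $\Lambda_M\ge f_M(0)-C\delta^2$. By (14), (15) and (iii),
$$E\Lambda_0\le F(\alpha+\eta)+\tfrac P2\log(1/\kappa)+o(1).$$
Letting $\delta$ and then $\eta$ tend to zero, we obtain
$$\limsup D_\kappa(M,0)/T\le F(\alpha)+\tfrac P2\log(1/\kappa).$$

*Step 6: passage to $\kappa=1$.* By Bartlett's decomposition,
$$D(M,0)=\mathrm{KL}(V\|\text{uniform})+\sum_{i=1}^M\mathrm{KL}\big(\chi^2_{T-P-i+1}\,\|\,\chi^2_{T-i+1}\big).\tag{21}$$
Each summand is $O(1/T)$.

Take $\nu=\nu_\varphi$ from (13). Under the prior $\nu$, the density $p_\nu(V)$ of $V$ is the average of $d\nu/d\sigma$ over frames in $V$. By data processing,
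$$\mathrm{KL}(V\|\text{uniform})\le\epsilon T+E\log p_\nu(V).$$
Rotating one subspace onto another through their principal angles shows that
$$|\log p_\nu(V)-\log p_\nu(V')|\le C_\varphi T\,\|P_V-P_{V'}\|,$$
where $P_V$ is the orthogonal projector onto $V$.

Let $B$ contain the null vectors (3), and let $V'$ be the kernel of $\sqrt\kappa B+\sqrt{1-\kappa}\,W'$, with $W'$ standard Gaussian. This matrix follows the $\kappa$ model. The singular values of $B$ are of order $\sqrt T$, so $E\|P_V-P_{V'}\|\le C\sqrt{1-\kappa}+o(1)$, with $C$ independent of $\kappa$. Gibbs' inequality gives $E\log p_\nu(V')\le D_\kappa(M,0)$. Letting $T\to\infty$, then $\kappa\to1$, then $\epsilon\to0$ proves the lemma.

### C.4. The converse

From now on $\kappa=1$. If $\omega_j^*>0$, apply (17) with $H_0=he_je_j^\top$ and $H=H^*-H_0$, for small $h>0$. Together with the lemma this gives
$$\liminf\big[D(M,H_0)-D(M,0)\big]/T\ge h\rho_j^*/2-O(h^2).$$
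The quantity $EQ_{jj}$ increases with the information available. We can therefore choose $h=h_T\to0$ slowly enough that the posterior given $(b_1,\dots,b_M,Y_{hI})$ satisfies
$$EQ_{jj}\ge\rho_j^*-o(1)\quad\text{for all }j.\tag{22}$$
We use this posterior below, and put $\mathcal C=\langle\Xi\Xi^\top\rangle$.

By exchangeability and convexity of divergence, $\Delta_k(H)$ increases with $k$. Also $0\le D(k,hI)-D(k,0)\le PhT/2$. Bound $\Delta_M(hI)$ by its average over the next $\lfloor\eta T\rfloor$ indices, apply the lemma, and let $\eta\to0$. By (12) and (16),
$$E\xi(\mathcal C)\le\Delta_M(hI)\le\xi(Q^*)+o(1).\tag{23}$$

Since $\mathcal C\succeq\bar\Theta\bar\Theta^\top$, monotonicity and convexity of $\xi(x)-x^2/4$ give, respectively,
$$\xi(\mathcal C)\ge\xi(Q)+\tfrac14\|\mathcal C-\bar\Theta\bar\Theta^\top\|_F^2,$$
$$\xi(Q)\ge\xi(Q^*)+\sum_j\xi'(\rho_j^*)(Q_{jj}-\rho_j^*)+\tfrac14\|Q-Q^*\|_F^2 .$$
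Combining these with (22) and (23), we obtain
$$E\|\mathcal C-\bar\Theta\bar\Theta^\top\|_F^2\to0,\qquad E\|Q-Q^*\|_F^2\to0.\tag{24}$$

For any orthonormal $\hat\Theta$ computed from the null vectors, whether or not it lies in $V$,
$$E\|R-\hat\Theta^\top\bar\Theta\|_F^2=E\operatorname{tr}\hat\Theta^\top(\mathcal C-\bar\Theta\bar\Theta^\top)\hat\Theta\to0 .$$
As $\bar\Theta^\top\hat\Theta\hat\Theta^\top\bar\Theta\preceq Q$, part (a) follows.

### C.5. Attainment

Let $p,p'$ be mixtures of centered Gaussian laws with covariances at most $I$. Their fourth moments in any unit direction are at most $3$. The Cauchy–Schwarz inequality and the bound $\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\|p')$ give
$$\|\mathrm{Cov}(p)-\mathrm{Cov}(p')\|^2\le12\,\mathrm{KL}(p\|p').\tag{25}$$

For a function $\varphi$ from C.2, let $\mathcal C_k^\varphi$ be the posterior mean of $\Theta\Theta^\top$ given $b_1,\dots,b_k$ under the prior $\nu_\varphi$. Let $\mathcal C_k$ be the same mean under $\mu$. For an integer $m>2$, average $\mathcal C_k^\varphi$ over the window
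$$(1-1/m)(M-n)\le k<M-n .$$
The candidate indexed by $(\varphi,m)$ consists of the $P$ leading eigenvectors of this average. The extractor of part (b) is table 1 with these candidates in step 2. It does not use the source laws.

For $k$ in the window, monotonicity of $\Delta_k$, the lemma and (12) give $\Delta_k(0)\ge\xi(Q^*)-\epsilon_m-o(1)$, where $\epsilon_m\to0$ as $m\to\infty$. The mean divergence between the predictive laws of a new null vector given $(b_1,\dots,b_M,Y_{hI})$ and given $(b_1,\dots,b_k)$ equals $\Delta_M(hI)-\Delta_k(0)$. By (23) and (25),
$$E\|\mathcal C-\mathcal C_k\|^2\le12\epsilon_m+o(1).$$
By the chain rule, (13) and (25),
$$\sum_{k<M}E\|\mathcal C_k-\mathcal C_k^\varphi\|^2\le12\epsilon T .$$

Choose first $m$ large and then $\epsilon$ small. The window average is then arbitrarily close to $\mathcal C$ in mean operator norm. By (24), its leading eigenvectors have
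$$E\|R\|_F^2=E\operatorname{tr}\hat\Theta^\top\mathcal C\hat\Theta$$
arbitrarily close to $\operatorname{tr}Q^*$. Every fixed candidate is eventually examined, and validation loses $o(1)$, as in appendix B. The selected candidate therefore has $E\|R\|_F^2\ge\operatorname{tr}Q^*-o(1)$. Under the hypothesis of (c), appendix B gives the same bound for the original candidates. In both cases (a) forces $R^\top R\to Q^*$, before and after step 4.

Finally, suppose $\rho_1^*>\dots>\rho_P^*$. After the rotation in step 4 we also have $RR^\top\to Q^*$. Hence $Q^*R-RQ^*\to0$, and $R$ is asymptotically diagonal. After projection and QR factorization, the first $j$ outputs still capture the energy $\rho_j^*$ of $\theta_j$. The final $R$ is thus asymptotically upper triangular. Since $R^\top R\to Q^*$ and only $\rho_P^*$ can vanish, it is asymptotically diagonal. This proves (b) and (c). ∎
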